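# A Short Proof of the Regret Bound for Learning with Convex Losses and Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bound for the COCO algorithm of Narasimhan (2018), which minimizes a convex function of the confusion matrix under convex constraints. The proof applies one scalar inequality to each Lagrange multiplier and to its mirror image, and then subtracts two estimates. It needs no general no-regret theorem, approximate saddle point or perturbed multipliers, and it bounds the total violation of all constraints together. It also exposes an estimation term that the published statement omits. We show that this term is of the order of the published remainder for the original algorithm, and that it cannot be deleted in general.

## 1 INTRODUCTION

A classifier often has to do well on one measure while staying within limits on several others. Typical requirements are:

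- **Coverage:** only a given share of instances may be labelled positive.
- **Fairness:** prediction rates must nearly agree across protected groups.
- **Quantification:** predicted class frequencies must be close to the true ones.

These are convex constraints on confusion matrices. Narasimhan [8] handles them with COCO, which alternates between approximately minimizing a Lagrangian and taking a gradient step on multipliers clipped to $[0,B]$. The main theorem there [8, Theorem 1] turns the accuracy of the inner minimization into bounds on the loss and constraint violations of the final classifier.

In this paper, we derive that theorem from a single fact about a clipped scalar sequence. If a multiplier $x$ is driven by constraint values $v$, then the time average of $xv$ is at least $-O(1/\sqrt T)$. The mirror image $B-x$ obeys the same recursion, driven by $-v$, so the same fact applies to it. Together, the two statements say that the average of $xv$ is almost at least $B$ times the positive part of the average of $v$. Thus the algorithm charges at least $B$ per unit of violation, while by duality a unit of violation saves at most $B/2$ in loss. The difference gives the theorem. The complete argument is in Appendix A.1.

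**Related Work.** The usual proof of a result of this kind has three stages. It invokes a no-regret theorem for the multipliers, such as that of Zinkevich [15]. It passes to an approximate saddle point. It then extracts each constraint by testing against a perturbed optimal multiplier, as in Mahdavi et al. [7]. The bibliography of [8] points to this route. Its supplement was not available to us, so our comparison is with the standard argument. No-regret reductions also underlie [1, 9] and the recent analyses [4, 14], and [11] studies other algorithms for the same problem.

The closest elementary analyses we know are those of Nedić and Ozdaglar [12] and Neely [13], for constant step sizes. Neely bounds the accumulated violation by the final multiplier. This fails for COCO, because clipping at $B$ discards violations. The reflection replaces that step.

Several ingredients below are classical. Squaring the update is the drift step of [13]. Our scalar inequality is the one-dimensional case of Zinkevich's bound with comparator zero, and we prove it with a potential in the style of Bansal and Gupta [2]. The final subtraction is the usual exact-penalty argument (see [3, Chapter 3]).

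Our contribution is economy. The reflection shows that this one special case suffices, with no vector-valued regret bound, averaged multipliers or constraint-by-constraint perturbation. The potential proves that case without summation by parts or a separate sum of step sizes. Example 1 shows that the scalar inequality is itself an instance of the theorem, so it cannot be avoided.

## 2 PRELIMINARIES

**Notations:** We write $[n]=\{1,\dots,n\}$, $z_+=\max(z,0)$ and $\Pi(z)=\min(z_+,B)$. Matrix norms are entrywise. The symbol $\widetilde{\mathcal O}$ hides problem constants and logarithms of the sample size and of inverse failure probabilities.

Let $D$ be a distribution on $\mathcal X\times[n]$, with $\eta_i(x)=\mathbf P(Y=i\mid X=x)$. A randomized classifier $h$ has confusion matrix $C^D_{ij}[h]=\mathbf P(Y=i,h(X)=j)$. Its empirical counterpart on a sample $S$ is $\mathrm{conf}(h,S)$. Mixing classifiers mixes their confusion matrices with the same weights, so the set $\mathcal C_D$ of all $C^D[h]$ is convex.

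As in [8], the functions $\psi,\phi_1,\dots,\phi_K:[0,1]^{n\times n}\to[0,R]$ are $G$-Lipschitz in the $\ell_1$ norm and convex on $\mathcal C_D$. With $L(h)=\psi(C^D[h])$ and $g_k(h)=\phi_k(C^D[h])$, the learning problem is

$$\min_h\ L(h)\quad\text{s.t.}\quad g_k(h)\le\epsilon_k\quad\forall k\in[K].\tag{OP}$$

Let $h^*$ be a solution and put $L^*=L(h^*)$. Feasibility gives $\epsilon_k\ge0$. Enlarging $R$ if necessary, we take $\epsilon_k\le R$. The Lagrangian is

$$\mathcal L(C,\lambda)=\psi(C)+\sum_{k=1}^K\lambda_k\big(\phi_k(C)-\epsilon_k\big).$$

Also as in [8], we assume strong duality with optimal multipliers $\lambda^*\in\mathbb R_+^K$, which means

$$\mathcal L(C,\lambda^*)\ge L^*\qquad\forall C\in\mathcal C_D.\tag{1}$$

The function $\mathcal L(\cdot,\lambda^*)$ is Lipschitz with constant $G^*=G(1+\|\lambda^*\|_1)$.

## 3 ALGORITHMS

We recall the two algorithms from [8]. Both use a sample $S\sim D^m$.

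### 3.1 The Outer Loop

COCO has parameters $B,\eta_0>0$ and starts from $\lambda^0=0$. In round $t=1,\dots,T$, it passes $\lambda^{t-1}$ to an inner routine and receives a classifier $\widehat h^t$ and a matrix $\widehat C^t\in[0,1]^{n\times n}$. It then sets

$$v_k^t=\phi_k(\widehat C^t)-\epsilon_k,\qquad \lambda_k^t=\Pi\Big(\lambda_k^{t-1}+\frac{\eta_0}{\sqrt t}\,v_k^t\Big)\qquad\forall k\in[K].$$

The output $\bar h$ is the uniform mixture of $\widehat h^1,\dots,\widehat h^T$.

### 3.2 The Inner Routine

The inner routine is the Frank-Wolfe method of [10]. Split $S$ into $S_1$ and $S_2$, with $|S_1|=N=\lceil m/2\rceil$, and fit an estimate $\widehat\eta$ of $\eta$ on $S_2$. For a cost matrix $W$, the plug-in classifier is $H_W(x)=\operatorname{argmin}_j\sum_i\widehat\eta_i(x)W_{ij}$, with ties going to the smallest index.

Given $\lambda$, start from the empirical confusion matrix $\Gamma^0$ of any classifier. For $r=1,\dots,Q$, set

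$$W^r=\nabla_C\mathcal L(\Gamma^{r-1},\lambda),\qquad \Gamma^r=\tfrac{r-1}{r+1}\,\Gamma^{r-1}+\tfrac{2}{r+1}\,\mathrm{conf}(H_{W^r},S_1).$$

The routine returns $\widehat C=\Gamma^Q$, which is a convex combination of the matrices $\mathrm{conf}(H_{W^r},S_1)$. It also returns the mixture $\widehat h$ of the $H_{W^r}$ with the same weights.

## 4 CONSISTENCY GUARANTEES

We state the results here and prove them in the appendix.

**Convex Losses with Constraints.** The main result holds sample by sample and for any inner routine. It involves the two quantities

$$\omega=\frac{K(B^2+2\eta_0^2R^2)}{2\eta_0\sqrt T},\qquad \zeta=\max_{t\in[T]}\ \inf_{C\in\mathcal C_D}\|\widehat C^t-C\|_1 .$$

**Theorem 1** (Regret Bound for COCO). *Let $B\ge2\max_k\lambda_k^*$. Suppose that for every $t\in[T]$,*

$$\mathcal L(\widehat C^t,\lambda^{t-1})\le\inf_{C\in\mathcal C_D}\mathcal L(C,\lambda^{t-1})+\theta,\qquad \|C^D[\widehat h^t]-\widehat C^t\|_1\le\xi.\tag{2}$$

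*Then*

$$L(\bar h)\le L^*+\theta+G\xi+\omega$$

*and*

$$\sum_{k=1}^K\big(g_k(\bar h)-\epsilon_k-G\xi\big)_+\le\frac2B\big(\theta+\omega+G^*\zeta\big).$$

*The same holds if $\lambda^{t-1}$ is replaced by $\lambda^t$ in (2), which is the indexing printed in [8].*

Clearly $\zeta\le\xi$. The next result controls $\xi$ and $\theta$ for the routine of Section 3.2. It is essentially due to [10] and plays no part in the proof of Theorem 1. We prove it only so that the consequences below are self-contained.

**Theorem 2** (Guarantee for the Inner Routine). *For $\delta'\in(0,1]$, let*

$$\xi_0=n^2\sqrt{\frac{32}{N}\Big(n^2\log(N+1)+\log\frac{8n^2}{\delta'}\Big)}.$$

*With probability at least $1-\delta'$, every call to the routine satisfies $\|C^D[\widehat h]-\widehat C\|_1\le\xi_0$.*

*Suppose also that $\psi,\phi_1,\dots,\phi_K$ are convex and $\beta$-smooth in the $\ell_1$ norm on $[0,1]^{n\times n}$. Put $e=\mathbf E_X\|\widehat\eta(X)-\eta(X)\|_1$. Then on the same event, for every $\lambda\in[0,B]^K$,*

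$$\mathcal L(\widehat C,\lambda)\le\inf_{C\in\mathcal C_D}\mathcal L(C,\lambda)+(1+KB)\Big(G(2e+\xi_0)+\frac{8\beta}{Q+1}\Big).$$

**The Published Form.** Theorem 1 of [8] takes $T=\tau m$ with $\tau\in\mathbb N$. It assumes that (2) holds with probability at least $1-\delta$, for $\theta=\theta(\delta,m)$ and $\xi=\xi(\delta,m)$. Its conclusions are

$$L(\bar h)\le L^*+\theta+G\xi+\widetilde{\mathcal O}(1/\sqrt m),\tag{3}$$

$$g_k(\bar h)\le\epsilon_k+\tfrac2B\theta+G\xi+\widetilde{\mathcal O}(1/\sqrt m)\qquad\forall k\in[K].\tag{4}$$

Since $\omega=O(1/\sqrt m)$, Theorem 1 gives (3) with probability at least $1-\delta$. It gives (4), with exactly these coefficients, in each of the following cases:

- **The matrices $\widehat C^t$ lie in $\mathcal C_D$.** Then $\zeta=0$, and (4) holds with probability at least $1-\delta$.
- **$\xi=\widetilde{\mathcal O}(1/\sqrt m)$, as when [8] applies the theorem to its inner routine.** Then $\zeta\le\xi$ is absorbed in the remainder, again with probability at least $1-\delta$.
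- **The routine is that of Section 3.2, and $\theta,\xi$ are arbitrary.** Then $\zeta\le\xi_0$ by Theorem 2. So (4) holds with probability at least $1-\delta-\delta'$, for any chosen $\delta'$.

Some such proviso is necessary. Example 2 shows that (4) is false if one demands both arbitrary $\xi$ and unchanged probability.

Consistency follows under the assumptions of Theorem 2. Take $T,Q\ge m$ and $\delta'=1/m$. If $e\to0$ in probability, then so does every error term in Theorem 1.

**Consistency under Fairness Constraints.** With $M$ protected groups, a classifier has one confusion matrix $C^{D_a}[h]$ for each group $a$. Read $C^D[h]$ and $\widehat C^t$ as $M$-tuples of matrices, with the $\ell_1$ norm taken over all entries, and keep the assumptions of Section 2.

**Theorem 3** (Regret Bound with Fairness Constraints). *Replace the second condition in (2) by $\|C^{D_a}[\widehat h^t]-\widehat C^{a,t}\|_1\le\xi$ for all $a\in[M]$. Then Theorem 1 holds with $M\xi$ in place of $\xi$.*

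This gives [8, Theorem 4] in either of the first two cases above.

## 5 EXAMPLES

In both examples, $K=1$ and $X=Y$ is uniform on $\{1,2\}$. The entries $C_{12}$ and $C_{21}$ then range independently over $[0,\frac12]$.

**Example 1** (The scalar inequality is unavoidable). Take any sequence $v_t\in[-1,1]$. Put $a=4BC_{12}$ and $b=4BC_{21}$, and define

$$\psi=a,\qquad \phi=4+(b-a)/B,\qquad \epsilon=4.$$

Then $L^*=0$ and we may take $\lambda^*=0$. For each $\lambda\in[0,B]$, the Lagrangian $(1-\lambda/B)a+(\lambda/B)b$ has minimum $0$.

In round $t$, let the inner routine return a classifier with

$$a=B-\lambda^{t-1}v_t,\qquad b=B+(B-\lambda^{t-1})v_t,$$

together with its exact confusion matrix. Such a classifier exists because both numbers lie in $[0,2B]$. The multiplier is then driven by $v_t$, condition (2) holds with $\theta=B$ and $\xi=0$, and

$$L(\bar h)-L^*-\theta=-\frac1T\sum_{t=1}^T\lambda^{t-1}v_t.$$

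So any derivation of (3) from (2) also proves that $\sum_t\lambda^{t-1}v_t\ge-\widetilde{\mathcal O}(\sqrt T)$ for every such sequence. Up to hidden factors, this is Lemma 4 of the appendix with starting point $0$.

**Example 2** (The term $\zeta$ cannot be deleted). Let

$$\psi=1-C_{11},\qquad\phi=C_{21},\qquad\epsilon=0.1,\qquad B=1/9.$$

Here $G=1$, we may take $\lambda^*=0$, and $\inf_{C\in\mathcal C_D}\mathcal L(C,\lambda)=\frac12-\lambda\epsilon$.

Run the routine of Section 3.2 with the poor estimate $\widehat\eta\equiv(\frac12,\frac12)$. Predicting class 1 has estimated cost $(\lambda-1)/2<0$, and predicting class 2 has cost $0$. Every plug-in classifier therefore predicts 1, so $g(\bar h)=0.5$ on every sample.

Let $s$ be the fraction of class 2 in $S_1$, and let $E$ be the event $0.4\le s\le0.45$. It has positive probability for large $m$. On $E$, for all $\lambda\in[0,B]$,

$$\mathcal L(\widehat C^t,\lambda)=(1+\lambda)s-\lambda\epsilon\le\tfrac12-\lambda\epsilon,\qquad \|C^D[\widehat h^t]-\widehat C^t\|_1=1-2s\le0.2.$$

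So (2) holds with $\theta=0$, $\xi=0.2$ and $\delta=1-\mathbf P(E)<1$. Yet (4) would read $0.5\le0.3+\widetilde{\mathcal O}(1/\sqrt m)$, which fails on every sample for large $m$.

This $\delta$ is close to 1, so the example does not affect consistency. An abstract routine that always reports the matrix with $s=0.4$ gives the same failure for every $\delta$. In both versions, the cause is that (1) need not hold outside $\mathcal C_D$.

## 6 CONCLUSION

The loss and constraint guarantees for COCO come from one scalar inequality, read from the two ends of $[0,B]$. The argument bounds the total violation and shows where the gap between empirical and achievable confusion matrices enters. We have not revisited the bisection method of [8] for fractional-convex losses, which calls COCO as a subroutine.

## A PROOFS

### A.1 Proof of Theorem 1

**Lemma 4.** *Let $x_0\in[0,B]$, $|v_t|\le R$ and $x_t=\Pi(x_{t-1}+\eta_0v_t/\sqrt t)$. With $A=B^2+2\eta_0^2R^2$,*

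$$\frac1T\sum_{t=1}^Tx_{t-1}v_t\ \ge\ -\frac{A}{2\eta_0\sqrt T}.$$

*Proof.* Let $P_t=\sqrt t\,(A-x_t^2)$. Since $\Pi(z)^2\le z^2$,

$$P_t\ \ge\ \sqrt t\,(A-x_{t-1}^2)-\frac{\eta_0^2R^2}{\sqrt t}-2\eta_0x_{t-1}v_t\ \ge\ P_{t-1}-2\eta_0x_{t-1}v_t.$$

The second step uses $\sqrt t-\sqrt{t-1}\ge1/(2\sqrt t)$ and $A-x_{t-1}^2\ge2\eta_0^2R^2$. Now sum over $t$, using $P_0=0$ and $P_T\le A\sqrt T$. ∎

*Proof of Theorem 1.* Put

$$p=\frac1T\sum_t\psi(\widehat C^t),\qquad q_k=\frac1T\sum_tv_k^t,\qquad V=\sum_k(q_k)_+.$$

Lemma 4 applies to $(\lambda_k^t,v_k^t)$. Because $\Pi(B-z)=B-\Pi(z)$, it also applies to $(B-\lambda_k^t,-v_k^t)$. The two conclusions together read

$$\frac1T\sum_t\lambda_k^{t-1}v_k^t\ \ge\ \max(0,Bq_k)-\frac\omega K.$$

Since $h^*$ is feasible, taking $C=C^D[h^*]$ in (2) gives $\mathcal L(\widehat C^t,\lambda^{t-1})\le L^*+\theta$. Hence

$$p+BV\ \le\ \frac1T\sum_t\mathcal L(\widehat C^t,\lambda^{t-1})+\omega\ \le\ L^*+\theta+\omega.\tag{5}$$

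On the other hand, $0\le\lambda_k^*\le B/2$, and each $\widehat C^t$ is at distance at most $\zeta$ from $\mathcal C_D$. So (1) gives

$$p+\frac B2V\ \ge\ \frac1T\sum_t\mathcal L(\widehat C^t,\lambda^*)\ \ge\ L^*-G^*\zeta.\tag{6}$$

From (5) we get $p\le L^*+\theta+\omega$. Subtracting (6) from (5) gives $V\le\frac2B(\theta+\omega+G^*\zeta)$.

Finally, convexity and the Lipschitz property give

$$L(\bar h)\le\frac1T\sum_t\psi(C^D[\widehat h^t])\le p+G\xi,$$

and likewise $g_k(\bar h)-\epsilon_k\le q_k+G\xi$. Both bounds follow.

For the other indexing, note that $(\lambda_k^t-\lambda_k^{t-1})v_k^t\ge0$. Thus $\mathcal L(\widehat C^t,\lambda^{t-1})\le\mathcal L(\widehat C^t,\lambda^t)\le L^*+\theta$, and (5) is unchanged. ∎

### A.2 Proof of Theorem 2

The argument follows [6, 10]. We use two textbook facts [5, Theorem 12.5 and Chapter 13]:

- If a family of events picks out at most $J$ subsets of any $N$ points, then in an i.i.d. sample of size $N$ all its empirical frequencies are within $s$ of their probabilities, except with probability at most $8J\exp(-Ns^2/32)$.
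- The sets $\{z\in\mathbb R^n:\langle w,z\rangle\le0\}$, for $w\in\mathbb R^n$, pick out at most $(N+1)^n$ subsets of any $N$ points.

**Estimation.** Condition on $S_2$, which fixes $\widehat\eta$. Whether $H_W(x)=j$ is decided by $n-1$ tests of the second kind, applied to $\widehat\eta(x)$. So for the events $\{Y=i,\ H_W(X)=j\}$, over all $W,i,j$, we may take $J=n^2(N+1)^{n^2}$.

Choose $s=\xi_0/n^2$ and sum over the $n^2$ entries. With probability at least $1-\delta'$,

$$\|C^D[H_W]-\mathrm{conf}(H_W,S_1)\|_1\le\xi_0\qquad\forall W.$$

Taking convex combinations proves the first claim.

**Optimization.** Let $\rho=1+KB$ and $F=\mathcal L(\cdot,\lambda)$, and fix $C\in\mathcal C_D$. The function $F$ is convex and $\rho\beta$-smooth, and $\|W^r\|_\infty\le\rho G$. For any classifier $h$, writing $h_j(x)$ for its probability of predicting $j$,

$$\langle W^r,C^D[h]\rangle=\mathbf E_X\sum_{i,j}\eta_i(X)\,W^r_{ij}\,h_j(X).$$

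Replacing $\eta$ by $\widehat\eta$ changes this by at most $\rho Ge$, and $H_{W^r}$ minimizes the resulting expression. So $U^r=\mathrm{conf}(H_{W^r},S_1)$ satisfies

$$\langle W^r,U^r-C\rangle\le\alpha,\qquad\text{where }\alpha=\rho G(2e+\xi_0).$$

Let $\gamma=2/(r+1)$. Using smoothness with $\|U^r-\Gamma^{r-1}\|_1\le2$, and then convexity,

$$\begin{aligned}F(\Gamma^r)&\le F(\Gamma^{r-1})+\gamma\langle W^r,U^r-\Gamma^{r-1}\rangle+2\rho\beta\gamma^2\\&\le(1-\gamma)F(\Gamma^{r-1})+\gamma\big(F(C)+\alpha\big)+2\rho\beta\gamma^2.\end{aligned}$$

With $d_r=F(\Gamma^r)-F(C)-\alpha$, this gives $r(r+1)d_r\le(r-1)r\,d_{r-1}+8\rho\beta$. Summing over $r$ yields $d_Q\le8\rho\beta/(Q+1)$. Since $C$ was arbitrary, the second claim follows. ∎

### A.3 Proof of Theorem 3

Appendix A.1 uses no property of the map $h\mapsto C^D[h]$ except that it respects mixtures. The tuple of group-wise confusion matrices has this property, and its $\ell_1$ estimation error is at most $M\xi$. The same proof therefore applies. ∎
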